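\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tphi}{\widetilde\varphi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Quantum Computation of Schr\"odinger Potentials\\ from the One-Step Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the dynamic Schr\"odinger bridge on $N$ states over $T$ steps, given quantum access only to the entries of the one-step transition matrix. We assume that these entries have at most $B$ bits and that every $T$-step transition weight, including any running cost, is at least $e^{-B}$, where $B\ge\log(4NT)$. Upper bounds are stated up to factors polynomial in $B$ and in the inverse accuracy. For reversible dynamics, we approximate the Schr\"odinger potentials and the marginals of the bridge at all times in quantum time $N^{3/2}$, so that the horizon enters only through $B$. For general dynamics, $N^{3/2}\sqrt{\min\{T,N\}}$ queries suffice to approximate the potentials at all times. At small constant accuracy and $B=O(\log NT)$, both bounds are optimal up to logarithmic factors, while classical algorithms need $\Omega(N^2)$ queries. The algorithms also sample trajectories. The reversible case rests on a quantum Laplacian solver with small relative error in every coordinate, and on a Harnack inequality in time that needs no geometric hypothesis.
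\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 81P68, 68Q12, 60J10, 65C40, 90C25
\item[Keywords:] Schr\"odinger bridge, quantum query complexity, graph sparsification, entrywise approximation, Harnack inequality, reversible Markov chain.
\end{description}

\section{Introduction}

The Schr\"odinger bridge is the path law closest in relative entropy to a reference Markov process, among all laws with two prescribed endpoint marginals \cite{Sch,Leo}. It is used to interpolate between distributions on geometric domains \cite{Sol}, to infer cellular trajectories \cite{Lav} and to generate data \cite{DeB}. In Schr\"odinger's original problem, and in much of the later theory, the reference process is reversible.

On a finite state space, the reference is specified by an $N\times N$ transition matrix $P$ and a horizon $T$. The bridge is again a Markov chain. Its transition probabilities at time $t$ are $P(i,j)\varphi_{t+1}(j)/\varphi_t(i)$, where the \emph{potentials} satisfy $\varphi_t=P^{T-t}\varphi_T$. We ask how much of $P$ a quantum algorithm must inspect to compute these potentials, and how the answer depends on $T$.

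\paragraph{Quantum matrix scaling and the endpoint kernel.}
Lollier and Neuman \cite{LN} combine a quantum Gibbs sampler for the conditional paths with quantum matrix scaling \cite{vA+,GN} for the endpoints. At fixed accuracy, their endpoint routine takes time $\widetilde O(N^{3/2})$. However, it requires an oracle for the entries of $P^T$. When only $P$ is available, they form $P^T$ classically \cite[Section~6.4]{LN}. This reads all $N^2$ entries of $P$, and the speedup is lost.

One can instead apply $P$ step by step. In classical solvers of this type, the cost of an iteration grows with the horizon; see \cite{Bal} for a recent example. A quantum computer multiplies $P$ by a nonnegative vector, to relative error $\delta$, with $\widetilde O(N^{3/2}/\sqrt\delta)$ queries \cite{vAGN}. Taking $\delta$ of order $1/T$ gives $\widetilde O(N^{3/2}T^{3/2})$ queries for a product with $P^T$. This is no better than reading $P$ once $T\ge N^{1/3}$.

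\paragraph{Sparsification and entrywise accuracy.}
Apers and de Wolf \cite{AdW} sparsify a dense graph in quantum time $\widetilde O(N^{3/2})$ and thereby solve Laplacian systems to small error in the energy norm. Classical sparsifiers of long random walks \cite{APPSV} also give spectral guarantees. Such guarantees do not suffice here. The bridge divides by the potentials, and it may put most of its mass where they are polynomially small. Small relative error is therefore needed in every coordinate. Classical solvers with this guarantee were given in \cite{GNY,FGY}, but they read the whole matrix.

\medskip
We now describe our results. A running cost $g\ge0$ is allowed, and we write $W=\operatorname{diag}(e^{-g})P$. We assume that the entries of $P$ have at most $B$ bits and that those of $W^T$ are at least $e^{-B}$, where $B\ge\log(4NT)$. For $g=0$, this is the kind of positivity required by the endpoint routine of \cite{LN}. The matrix $P$ may have zero entries and may mix much more slowly than the horizon. The notation $O^*$ suppresses factors polynomial in $B$ and in the inverse accuracy.

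\paragraph{Reversible dynamics.}
Theorem~\ref{th:rev} approximates the potentials and the marginals at all times in quantum time
\[
O^*(N^{3/2}).
\]
Thus the one-step oracle gives the same dependence on $N$ as an oracle for $P^T$, and the horizon enters only through $B$. A complete trajectory costs a further $O^*(N\sqrt T+T)$.

\paragraph{General dynamics and lower bounds.}
Without reversibility, Theorem~\ref{th:gen} approximates the potentials at all times with
\[
O^*\bigl(N^{3/2}\sqrt{\min\{T,N\}}\bigr)
\]
queries. Theorem~\ref{th:lower} gives matching lower bounds for both classes, at small constant accuracy and with $B=O(\log NT)$. It also shows that classical algorithms need $\Omega(N^2)$ queries, even for reversible dynamics. Up to logarithmic factors, the quantum query advantage for this task is therefore $\sqrt N$ in the reversible case. In the general case it is $\sqrt{N/T}$, and it disappears when $T\ge N$.

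\paragraph{Method.}
Two results of independent interest underlie the reversible case.

The first is that sampling edges by effective resistance \cite{SS} preserves the solution of a Laplacian system with a fixed nonnegative source in the \emph{maximum} norm (Theorem~\ref{th:sparse}). The proof reveals the edges in random order, a device taken from Kyng and Sachdeva \cite{KS}. It uses a bound on electrical flows in the spirit of \cite{SRS}. Removing the largest coordinates scale by scale, as in \cite{GNY,FGY}, then gives an entrywise quantum solver (Theorem~\ref{th:solver}).

The second is that, for reversible $W$, every coordinate of $W^tv$ varies slowly with $\log t$ along each parity of $t$ (Theorem~\ref{th:harnack}). Parabolic Harnack inequalities on graphs usually require geometric hypotheses \cite{Del}. Ours is an inequality in time alone. It follows from positivity and from analyticity in time, a classical tool for heat kernels \cite{Dav}. It allows $W^T$ to be replaced by $O^*(1)$ resolvents. Resolvents are already used numerically inside Sinkhorn's algorithm \cite{Sol}, and the inequality supplies an entrywise error bound for this replacement.

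\paragraph{Scope.}
The suppressed polynomials have large degree, and we have not optimised them. The general upper bound counts queries only. Running costs are covered efficiently when their accumulated range is moderate, since $B$ can be as large as $T(\max g-\min g)$. The lower bounds concern computing potentials, rather than drawing a single sample. The factor $\sqrt T$ is shown to be necessary when the potentials are required at intermediate times.

\paragraph{Organisation of the paper.}
Section~\ref{sec:model} states the model and the main theorems, and Section~\ref{sec:tools} collects subroutines. Section~\ref{sec:lap} treats Laplacian systems. Section~\ref{sec:pow} treats powers of the kernel and trajectory sampling. Sections~\ref{pf:tools}--\ref{pf:lower} contain the proofs.

\section{Schr\"odinger Bridges}\label{sec:model}

\paragraph{The bridge and its potentials.}
Let $P$ be a Markov kernel on $\chi=\{1,\dots,N\}$, let $\mu_0,\mu_T$ be probability vectors, and let $g:\chi\to[0,\infty)$. Write $\mathbb P$ for the law of the chain on $\{0,\dots,T\}$ started from $\mu_0$. The bridge $\Q^g$ minimises
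\[
\KL(\Q\,\|\,\mathbb P)+\E_\Q\Bigl[\sum_{t=0}^{T-1}g(X_t)\Bigr]
\]
over path laws $\Q$ with endpoint marginals $\mu_0,\mu_T$. Set $W(i,j)=e^{-g(i)}P(i,j)$. Throughout, $W^T$ is a matrix power and $\top$ denotes transposition.

\begin{assumption}\label{ass}
A number $B\ge\log(4NT)$ is known such that the following hold.
\begin{itemize}
\item[\textbf{(i)}] $W^T(i,j)\ge e^{-B}$ for all $i,j\in\chi$.
\item[\textbf{(ii)}] The entries of $P$ are rational numbers of at most $B$ bits, available through a coherent entry oracle. The vectors $g,\mu_0,\mu_T$ are given explicitly.
\end{itemize}
\end{assumption}

Adding a constant to $g$ does not change the bridge, so we may take $\min g=0$. Under the condition $P(i,j)\ge\omega_-/N$ of \cite{LN}, part (i) then holds whenever $B\ge\log(N/\omega_-)+T\max g$. The marginals need not be positive.

A \emph{query} is a call to the oracle for $P$. \emph{Time} also counts elementary gates, arithmetic operations at unit cost, and operations on a classical memory that can be read in superposition, as in \cite{AdW,GN}.

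For a nonzero vector $v\ge0$, define the probability law
\begin{equation}\label{eq:Qv}
\Q^v(x_{0:T})=\mu_0(x_0)\,\frac{v(x_T)}{(W^Tv)(x_0)}\prod_{t=0}^{T-1}W(x_t,x_{t+1}).
\end{equation}
It is Markov, with transitions $W(i,j)\varphi_{t+1}(j)/\varphi_t(i)$, where $\varphi_t=W^{T-t}v$. By the standard factorisation of the bridge \cite[Sections~2 and~7]{LN}, Assumption~\ref{ass}(i) implies that $\Q^g=\Q^{v^*}$ for some $v^*\ge0$ with the same support as $\mu_T$.

For nonnegative numbers or vectors, $x\approx_\eta y$ means that $e^{-\eta}y\le x\le e^\eta y$ in every coordinate. This relation is preserved by nonnegative matrices.

\begin{definition}\label{def:sol}
An \emph{$\eps$-solution} is a classical description of positive vectors $\tphi_0,\dots,\tphi_T$ such that, with $v=\tphi_T$,
\begin{itemize}
\item[\textbf{(a)}] $\TV(\Q^v,\Q^g)\le\eps$;
\item[\textbf{(b)}] $\tphi_t\approx_\eps W^{T-t}v$ for every $0\le t\le T$.
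\end{itemize}
\end{definition}

\paragraph{Main results.}
Let $0<\eps\le1/4$. Recall that $O^*$ suppresses a polynomial in $B$ and $1/\eps$.

\begin{theorem}[Reversible dynamics]\label{th:rev}
Suppose that Assumption~\ref{ass} holds and that $P$ is reversible. Its stationary law need not be known.
\begin{itemize}
\item[\textbf{(i)}] In time $O^*(N^{3/2})$, and with probability at least $1-\eps$, a quantum algorithm returns an $\eps$-solution and approximations of all the marginals $\Q^g_t$, $0\le t\le T$, to $\ell_1$ error $\eps$. The output consists of $O^*(1)$ vectors and a rule assigning them to times.
\item[\textbf{(ii)}] For $k\le N$, a quantum algorithm returns $k$ trajectories, each with law within total variation distance $\eps$ of $\Q^g$, in time $O^*(N^{3/2}+N\sqrt{kT}+kT)$.
\end{itemize}
\end{theorem}

\begin{theorem}[General dynamics]\label{th:gen}
Under Assumption~\ref{ass}, a quantum algorithm returns an $\eps$-solution, with probability at least $1-\eps$, using
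$O^*(N^{3/2}\sqrt{\min\{T,N\}})$ queries. Within the same bound it returns $N$ trajectories, each with law within total variation distance $\eps$ of $\Q^g$.
\end{theorem}

\begin{theorem}[Lower bounds]\label{th:lower}
Let $\eps\le1/1600$, $T\ge3$ and $g=0$, and let $N$ exceed an absolute constant. The following bounds hold for algorithms with success probability $2/3$, on inputs satisfying Assumption~\ref{ass} with $B=O(\log NT)$.
\begin{itemize}
\item[\textbf{(i)}] For reversible $P$, finding a vector $v$ satisfying Definition~\ref{def:sol}(a) requires $\Omega(N^{3/2})$ quantum queries and $\Omega(N^2)$ classical queries.
\item[\textbf{(ii)}] For general $P$, finding an $\eps$-solution requires $\Omega(N^{3/2}\sqrt{\min\{T,N\}})$ quantum queries.
\end{itemize}
\end{theorem}

We record two consequences of Assumption~\ref{ass}(i). Since $W\one\le\one$, the vectors $W^t\one$ decrease with $t$. Hence
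\begin{equation}\label{eq:survive}
e^{-g}\ge e^{-B},\qquad e^{-2B}\le W^t\one\le1\quad\text{for }0\le t\le2T.
\end{equation}
If $P$ is reversible with respect to $\pi$, let $m$ be the multiple of $\pi e^g$ with $\max m=1$. Then $m_iW^t(i,j)=m_jW^t(j,i)$ for all $t$. Taking $t=T$ gives
\begin{equation}\label{eq:m}
e^{-B}\le m_i\le1.
\end{equation}

\section{Essentials on Quantum Subroutines}\label{sec:tools}

Every subroutine below can be made to fail with probability at most $\delta$, at an extra cost polynomial in $\log(1/\delta)$. We express this by saying \emph{with high probability}. The total number of calls is polynomial in $N,T,B$ and $1/\eps$, so a union bound costs only a factor $O^*(1)$. In auxiliary statements, $0<\eta\le1/4$ is an accuracy, $D\ge1$ bounds a logarithmic range, and $O^*$ may also depend polynomially on $D$ and $1/\eta$.

We use four known results.
\begin{itemize}
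\item[\textbf{(Q1)}] Let $q\in[0,1]^n$ be coherently computable, with a known bound $s\ge\max\{1,\sum_jq_j\}$. A random set containing each $j$ independently with probability $q_j$ can be listed using $\widetilde O(\sqrt{ns})$ evaluations of $q$ and other operations. This is Grover search with the simulated random string of \cite{AdW}.
\item[\textbf{(Q2)}] Given an oracle for a nonzero vector in $[0,\infty)^n$, one can draw $k$ independent indices with probabilities proportional to its entries, using $\widetilde O(\sqrt{nk})$ queries and time $\widetilde O(\sqrt{nk}+k)$ \cite{Ham}.
\item[\textbf{(Q3)}] Given an oracle for the weights of a connected undirected graph on $n$ vertices, time $\widetilde O(n^{3/2})$ suffices to find a spanning tree \cite{DHHM}. It also suffices to build a data structure that returns any effective resistance within a factor $2$ in polylogarithmic time \cite{AdW,SS}.
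\item[\textbf{(Q4)}] A symmetric diagonally dominant system with $s$ nonzero entries can be solved classically, to relative error $\zeta$ in the energy norm, in time $\widetilde O(s\log(1/\zeta))$ \cite{ST}.
\end{itemize}

The next lemma estimates several weighted sums of one vector from a single sample. For $k=1$, a sharper bound is given in \cite{vAGN}.

\begin{lemma}[Simultaneous sums]\label{lem:sums}
Let $p\in[0,1]^n$ be given by an oracle, and let $w_1,\dots,w_k\ge0$ be explicit vectors. Suppose that each $s_t=\langle p,w_t\rangle$ lies in $\{0\}\cup[1/Z,Z]$ for a known $Z\ge2$. With high probability, $\widetilde O(\eta^{-1}\sqrt{nk}\log Z)$ queries give $\hat s_t\approx_\eta s_t$ for all $t$. For $k=1$, the same bound holds for the time.
\end{lemma}

The following lemma converts additive accuracy into relative accuracy. It is a version of the threshold-decay method of \cite{GNY,FGY}.

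\begin{lemma}[Peeling]\label{lem:peel}
Let $y$ be an unknown vector with entries in $[e^{-D},1]$, some of which may be known exactly. Put $\xi=\eta/(9\lceil2D\rceil)$. Suppose that a procedure is available with the following specification. It receives a set $F$ of coordinates containing the known ones, values $\hat y\approx_\alpha y$ on $F$ with $\alpha\le1/4$, and a number $\theta$ such that $y\le\theta$ on $U=F^c$. It returns a vector $\tilde z$ on $U$ such that
\begin{equation}\label{eq:peel}
\|\tilde z-z\|_\infty\le\xi\theta\qquad\text{for some }z\approx_{\alpha+\xi}y|_U.
\end{equation}
Then $\lceil2D\rceil$ calls give $\hat y\approx_\eta y$ in all coordinates.
\end{lemma}

Both lemmas are proved in Section~\ref{pf:tools}.

\section{Entrywise solution of Laplacian systems}\label{sec:lap}

A \emph{network} on $n$ vertices consists of conductances $a_{ij}=a_{ji}\ge0$ and killing rates $\kappa_i>0$. Its matrix $M$ is defined by
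\[
(My)_i=\kappa_iy_i+\sum_ja_{ij}(y_i-y_j).
\]
This matrix is positive definite, its inverse is entrywise nonnegative, and $M\one=\kappa$. Orient each edge $e=\{i,j\}$ arbitrarily, and write
\[
\nabla_ey=y_i-y_j,\qquad
R_e=(\one_i-\one_j)^\top M^{-1}(\one_i-\one_j),\qquad
H=1+\log\frac{\sum_i\kappa_i}{\min_i\kappa_i}.
\]
Thus $R_e$ is the effective resistance after each $i$ has been joined to a ground vertex with conductance $\kappa_i$. Taking a trace shows that $\sum_ea_eR_e\le n$.

The first result bounds the total sensitivity of one coordinate of a solution to all the conductances.

\begin{lemma}\label{lem:local}
Let $b\ge0$ and $y=M^{-1}b$. Fix a vertex $x$, and put $G=M^{-1}\one_x$. Then $|\nabla_eG|\le R_e$ for every edge, and
\[
\sum_ea_e\,|\nabla_eG|\,|\nabla_ey|\le\sqrt H\,\|y\|_\infty .
\]
\end{lemma}

\begin{theorem}[Sparsification in the maximum norm]\label{th:sparse}
Fix a network, a vector $b\ge0$ and $\delta\in(0,1)$. Let $K\ge C\eta^{-2}\sqrt H\log^2(2n/\delta)$, where $C$ is a sufficiently large absolute constant. Keep each edge independently with probability $q_e\ge\min\{1,Ka_eR_e\}$, give a retained edge conductance $a_e/q_e$, and leave $\kappa$ unchanged. With probability at least $1-\delta$, the resulting matrix $\widetilde M$ satisfies
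\[
\|\widetilde M^{-1}b-M^{-1}b\|_\infty\le\eta\,\|M^{-1}b\|_\infty .
\]
\end{theorem}

\begin{theorem}[Entrywise quantum solver]\label{th:solver}
Let the conductances be given by an oracle, and let $\kappa$ and $0\le b\le\kappa$ be explicit. Suppose that $D\ge\log(4n)$ is known and that all killing rates, all nonzero conductances and all entries of $y=M^{-1}b$ lie in $[e^{-D},1]$. With high probability, a quantum algorithm returns $\hat y\approx_\eta y$ in time $n^{3/2}\operatorname{poly}(D,1/\eta)$.
\end{theorem}

The proofs are given in Section~\ref{pf:lap}.

\section{Powers of the kernel and trajectory sampling}\label{sec:pow}

Throughout this section, Assumption~\ref{ass} holds and $v$ is an explicit vector with entries in $[e^{-D},1]$.

\begin{theorem}[Harnack inequality in time]\label{th:harnack}
Suppose that $P$ is reversible. There is an absolute constant $c>0$ such that, with
\[
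\gamma=\frac{c\,\eta^2}{(B+D+\log(1/\eta))^4},
\]
we have $W^sv\approx_\eta W^tv$ whenever $0\le s\le t\le2T$, $t-s$ is even, and $t-s\le\gamma s$.
\end{theorem}

The parity restriction accommodates nearly bipartite chains. Reversibility is essential, since a directed cycle carries a sharp pulse for a long time. The proof of Theorem~\ref{th:lower}(ii) uses such a pulse.

\begin{theorem}[Entrywise powers]\label{th:powers}
With high probability, vectors $\tphi_t\approx_\eta W^{T-t}v$ for all $0\le t\le T$, with $\tphi_T=v$, can be computed
\begin{itemize}
\item[\textbf{(i)}] in time $O^*(N^{3/2})$ if $P$ is reversible, in which case only $O^*(1)$ of them are distinct;
\item[\textbf{(ii)}] with $O^*(N^{3/2}\sqrt T)$ queries in general.
\end{itemize}
\end{theorem}

Substituting $\tphi_t$ into the transition probabilities could introduce an error at each of the $T$ steps. Our sampler instead divides a trajectory into $O(B+D)$ segments and incurs one error per segment.

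\begin{proposition}[Trajectory sampling]\label{prop:sample}
Consider preprocessing with the cost stated in the applicable part of Theorem~\ref{th:powers}. With high probability, one can afterwards draw $k$ independent trajectories from a law within total variation distance $\eps$ of $\Q^v$. This takes $O^*(N\sqrt{kT}+k\sqrt N)$ queries and time $O^*(N\sqrt{kT}+k\sqrt N+kT)$.
\end{proposition}

The proofs are given in Section~\ref{pf:pow}.

\section{Proofs of Section \ref{sec:tools}}\label{pf:tools}

\begin{proof}[Proof of Lemma~\ref{lem:sums}]
We maintain bounds $u_t\ge s_t$, starting from $u_t=Z$. In each round, apply (Q1) with
\[
q_j=\min\Bigl\{1,\ Kp_j\max_t\frac{w_t(j)}{u_t}\Bigr\},
\qquad\text{so that}\qquad \sum_jq_j\le Kk .
\]
Let $\hat s_t$ be the sum of $p_jw_t(j)/q_j$ over the sample. Its mean is $s_t$, its random summands are at most $u_t/K$, and its variance is at most $u_t^2/K$. For $K=\widetilde O(\eta^{-2})$, Bernstein's inequality gives $|\hat s_t-s_t|\le\eta u_t/8$ for all $t$.

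Halve $u_t$ if $\hat s_t\le3u_t/8$. This preserves $u_t\ge s_t$, and it always happens when $u_t\ge4s_t$. After $\lceil2\log_2Z\rceil$ rounds, every nonzero sum satisfies $u_t<4s_t$. One more round gives $|\hat s_t-s_t|\le\eta s_t/2$. If $s_t=0$, then $\hat s_t=0$ in every round.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:peel}]
Start with $F$ equal to the set of known coordinates. In round $r=0,1,\dots$, call the procedure with $\theta=2^{-r}$ and $\alpha=9r\xi$. Add to $F$ every $i\in U$ with $\tilde z_i\ge\theta/4$, and set $\hat y_i=\tilde z_i$. For these coordinates $|z_i/\tilde z_i-1|\le4\xi$, so $\hat y_i\approx_{\alpha+9\xi}y_i$. The other coordinates of $U$ satisfy
\[
y_i\le e^{1/4}(1/4+\xi)\theta\le\theta/2 .
\]
The next call therefore receives a valid input. Since $2^{-\lceil2D\rceil}<e^{-D}$, no coordinate remains after the last round.
\end{proof}

\section{Proofs of Section \ref{sec:lap}}\label{pf:lap}

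\begin{proof}[Proof of Lemma~\ref{lem:local}]
For $e=\{i,j\}$, symmetry gives $\nabla_eG=\psi_x$, where $\psi=M^{-1}(\one_i-\one_j)$. Extended by zero at the ground, $\psi$ is the voltage of a unit current from $i$ to $j$. By the maximum principle, all its values, including zero, lie in $[\psi_j,\psi_i]$. This interval has length $R_e$, which proves the first claim.

For the second claim, we start from the identity
\[
\sum_ja_{ij}(y_i-y_j)^2=2y_ib_i-\kappa_iy_i^2-(M(y^2))_i .
\]
Multiplying by $G_i\ge0$ and summing over $i$ gives
\begin{equation}\label{eq:qv}
\sum_{e=\{i,j\}}a_e(G_i+G_j)(\nabla_ey)^2\le2\|y\|_\infty y_x-y_x^2\le\|y\|_\infty^2 .
\end{equation}
Now restrict to the connected component of $x$, on which $G$ is positive and outside which it vanishes. Since $M\one=\kappa$, we have $\sum_i\kappa_iG_i=1$. In particular, $G_x\le1/\kappa_x$. Using $MG=\one_x$ and then Jensen's inequality,
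\[
\sum_ea_e\,\nabla_eG\,\nabla_e\log G
=\sum_i\kappa_iG_i\log\frac{G_x}{G_i}
\le\log\Bigl(G_x\sum_i\kappa_i\Bigr)\le H .
\]
For $p,q>0$ we have $(p-q)^2/(p+q)\le(p-q)\log(p/q)$. Consequently,
\[
\sum_{e=\{i,j\}}a_e\frac{(\nabla_eG)^2}{G_i+G_j}\le H .
\]
Combining this with \eqref{eq:qv} by Cauchy--Schwarz proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sparse}]
We may assume that $y=M^{-1}b$ has $\|y\|_\infty=1$. Let $E$ be the set of edges with $a_e>0$ and $q_e<1$. Reveal the sampling decisions for these edges in an independent, uniformly random order. Let $M_k$ be the network matrix after $k$ decisions, with unrevealed edges at their original conductances. Put $y^k=M_k^{-1}b\ge0$.

For a fixed order, $M^{-1/2}M_kM^{-1/2}$ has mean $I$. It is a sum of independent positive semidefinite matrices. The random ones have norm at most $a_eR_e/q_e\le1/K$, and the deterministic part can be split into pieces of that size. The matrix Chernoff bound \cite[Theorem~1.1]{Tro} and a union bound give
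\begin{equation}\label{eq:spec}
M_k\succeq M/2\quad\text{for all }k,
\end{equation}
except with probability $n^3e^{-K/8}\le\delta/2$. Stop the process at the first $k$ for which $M_k\not\succeq M/2$ or $\|y^k\|_\infty>2$.

\emph{One step.} Fix a vertex $x$ and suppose that the process has not stopped at step $k$. For an unrevealed edge $e$, put
\[
\ell_e=a_eR_e(M_k),\qquad
z_e=a_e\,\nabla_e(M_k^{-1}\one_x)\,\nabla_ey^k .
\]
Then $\ell_e\le2a_eR_e\le2q_e/K$. Lemma~\ref{lem:local}, applied to $M_k$, gives
\begin{equation}\label{eq:ze}
|z_e|\le2\ell_e,\qquad\sum_{e\text{ unrevealed}}|z_e|\le2\sqrt H .
\end{equation}
If $e$ is revealed next, its conductance is multiplied by $1+\sigma$, where $\E\sigma=0$, $|\sigma|\le1/q_e$ and $\E\sigma^2\le1/q_e$. In particular, $|\sigma\ell_e|\le2/K\le1/2$. The Sherman--Morrison formula gives
\[
\Delta:=y^{k+1}_x-y^k_x=-\frac{\sigma z_e}{1+\sigma\ell_e}
=-\sigma z_e+\frac{\sigma^2\ell_ez_e}{1+\sigma\ell_e}.
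\]
Conditionally on the past and on $e$, it follows that
\[
|\Delta|\le\frac8K,\qquad
|\E\Delta|\le\frac{4|z_e|}K,\qquad
\E\Delta^2\le\frac{16|z_e|}K .
\]

\emph{Summing the steps.} The next edge is uniform among the $|E|-k$ unrevealed edges. Let $h=1+2\log n$, which bounds $\sum_k1/(|E|-k)$. By \eqref{eq:ze}, the stopped process has total absolute drift at most $8h\sqrt H/K\le\eta/2$. Its total conditional variance is at most $32h\sqrt H/K$.

We apply Freedman's maximal inequality \cite{Fre} to its martingale part and take a union bound over $x$. For the stated $K$, except with probability $\delta/2$, we obtain $\|y^k-y\|_\infty\le\eta$ up to and including the stopping step. On this event and \eqref{eq:spec}, neither stopping condition occurs. The bound therefore holds for $M_{|E|}=\widetilde M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:solver}]
We construct the procedure of Lemma~\ref{lem:peel}. The vector $y|_U$ solves the system on the induced network on $U$, with killing rates and source
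\[
\kappa'_i=\kappa_i+\sum_{j\in F}a_{ij},\qquad
b'_i=b_i+\sum_{j\in F}a_{ij}y_j\le\kappa'_i .
\]
Put $\xi'=\xi/(4D+5)$. Applying Lemma~\ref{lem:sums} to each row, with $\hat y$ in place of $y$, gives $\hat\kappa\approx_{\xi'}\kappa'$ and $\hat b\approx_{\alpha+\xi'}b'$. Let $z$ solve the system on $U$ with killing rates $\hat\kappa$ and source $\hat b$.

\emph{Stability.} Fix $x\in U$. Let $X$ be the continuous-time chain on $U$ with jump rates $a_{ij}$, started at $x$. The solution at $x$ with killing rates $c\kappa'$ and source $b'$ is
\[
\phi(c)=\E\int_0^\infty\exp\Bigl(-c\int_0^t\kappa'(X_s)\,ds\Bigr)b'(X_t)\,dt
=\int_0^\infty e^{-cu}f(u)\,du ,
\]
where the substitution $u=\int_0^t\kappa'(X_s)\,ds$ gives $0\le f\le1$. Hence $\phi$ is decreasing and log-convex, with $\phi(1/2)\le2$ and $\phi(1)=y_x\ge e^{-D}$. Comparing slopes of $\log\phi$ gives
\[
|\log\phi(c)-\log\phi(1)|\le2(D+1)|c-1|,\qquad c\ge1/2 .
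\]
The same representation shows that the solution with killing rates $\hat\kappa$ and source $b'$ lies between $\phi(e^{\xi'})$ and $\phi(e^{-\xi'})$. Replacing $b'$ by $\hat b$ changes it by a factor at most $e^{\alpha+\xi'}$. Since $|e^{\pm\xi'}-1|\le2\xi'$, we conclude that $z\approx_{\alpha+\xi}y|_U$. In particular, $\|z\|_\infty\le2\theta$.

\emph{Computation.} The network on $U$ with killing rates $\hat\kappa$ has $H=O(D)$. By (Q3), applied with the ground vertex included, we obtain estimates $R_e\le\widehat R_e\le4R_e$. Choose $K$ as in Theorem~\ref{th:sparse} for accuracy $\xi/4$, and put $q_e=\min\{1,Ka_e\widehat R_e\}$. Then $\sum_eq_e\le4Kn$, so (Q1) lists the sampled edges in time $\widetilde O(n^{3/2}\sqrt K)$.

The sampled system with source $\hat b$ has solution within $\xi\theta/2$ of $z$. Its condition number is $e^{O(D)}$, so (Q4) computes this solution to maximum-norm error $\xi\theta/2$ in time $n\operatorname{poly}(D,1/\eta)$. This gives \eqref{eq:peel}, and Lemma~\ref{lem:peel} completes the proof.
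\end{proof}

\section{Proofs of Section \ref{sec:pow}}\label{pf:pow}

\begin{proof}[Proof of Theorem~\ref{th:harnack}]
Put $S=W^2$, and let $w$ be either $v$ or $Wv$. Fix $x$ and set $f(n)=(S^nw)(x)$. By \eqref{eq:survive}, $f(n)\ge e^{-D-2B}$ at the times under consideration. Choose an integer $d=O(B+D+\log(1/\eta))$ such that
\[
\zeta:=e^{2B}2^{-d}\le\frac{\eta\,e^{-D-2B}}{18N}.
\]
We show that, at these times $n$ and for integers $r$,
\begin{equation}\label{eq:oneside}
f(n+r)\ge(1-\eta)f(n)\qquad\text{whenever }|r|\le\frac{\eta^2n}{6912\,d^4}.
\end{equation}
Applying this in both directions, with $\eta/2$ in place of $\eta$, proves the theorem. We may assume that $r\ne0$, so that $n\ge6912\,d^4/\eta^2$.

\emph{Polynomial approximation.} The matrix $S$ is self-adjoint on $\ell^2(m)$, with spectrum in $[0,1]$. For integers $s\ge1$,
\[
S^s(x,z)=\sqrt{m_z/m_x}\sum_{k:\,\lambda_k>0}\lambda_k^s\,\psi_k(x)\psi_k(z),
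\]
where the $\psi_k$ are orthonormal in $\mathbb R^N$. By \eqref{eq:m} and $N\le e^B$, both $s\mapsto S^s(x,z)$ and $s\mapsto(S^sw)(z)$ extend to entire functions bounded by $e^{2B}$ on $\operatorname{Re}s\ge0$. Let $p_z$ and $h_z$ be their Taylor polynomials of degree $d$ at $n/2$. By Cauchy's estimates, the errors are at most $\zeta$ on $[n/4,3n/4]$.

Let $I$ be the set of integers in $J=[3n/8,5n/8]$. For $u\in I$,
\[
f(n+r)=\sum_zS^{n-u}(x,z)\,(S^{u+r}w)(z),
\]
and both factors lie in $[0,1]$. Therefore
\begin{equation}\label{eq:conv}
\Bigl|f(n+r)-\sum_z|p_z(n-u)h_z(u+r)|\Bigr|\le3N\zeta ,
\end{equation}
and the same holds with $0$ in place of $r$.

\emph{The product cannot concentrate.} Fix $z$ and put $q(u)=p_z(n-u)h_z(u)$, which we may assume is not identically zero. Its degree is at most $2d$, so Markov's polynomial inequality gives $\max_J|q'|\le32d^2n^{-1}\max_J|q|$. Thus $|q|\ge\frac12\max_J|q|$ on a subinterval of length $n/(64d^2)$. That subinterval contains at least $n/(128d^2)$ integers. Hence
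\begin{equation}\label{eq:nik}
\max_J|q|\le\frac{256d^2}{n}\sum_{u\in I}|q(u)| .
\end{equation}

\emph{Shifting one factor.} Put $\rho=\eta n/(2304d^3)\ge1$. At most $3d\rho$ integers lie within distance $\rho$ of a complex zero of $h_z$. By \eqref{eq:nik}, they carry at most a fraction $\eta/3$ of $\sum_I|q|$. At every other $u\in I$, factorising $h_z$ gives
\[
|h_z(u+r)|\ge(1-|r|/\rho)^d\,|h_z(u)|\ge(1-\eta/3)\,|h_z(u)| .
\]
It follows that
\[
\sum_{u\in I}|p_z(n-u)h_z(u+r)|\ge(1-2\eta/3)\sum_{u\in I}|p_z(n-u)h_z(u)| .
\]
Sum over $z$, divide by $|I|$ and use \eqref{eq:conv}. This gives $f(n+r)\ge(1-2\eta/3)f(n)-6N\zeta$, which implies \eqref{eq:oneside}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:powers}(i)]
The support graph of $P$ is undirected and connected. We find a spanning tree by (Q3) and recover $m$ from the identities $m_iW(i,j)=m_jW(j,i)$ along its edges.

Let $\gamma$ be as in Theorem~\ref{th:harnack}. For each parity, form a grid that starts at $0$ or $1$, and in which $t$ is followed by the first time of the same parity exceeding $(1+\gamma)t$. There are $O(B/\gamma)$ grid times up to $T$. By Theorem~\ref{th:harnack}, it suffices to approximate $W^tv$ at these times.

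Fix a grid time $t=2n+\sigma$, with $\sigma\in\{0,1\}$, and put
\[
k=\bigl\lceil C\gamma^{-2}(B+D+\log(1/\eta))\bigr\rceil=O^*(1)
\]
for a large constant $C$. If $n<k$, we multiply by $W$ a total of $t$ times, using Lemma~\ref{lem:sums} with accuracy $\eta/(2k)$ in each row. Suppose from now on that $n\ge k$.

\emph{Randomising the time.} Let $\beta=\sqrt{n/(n+k)}$ and
\[
\mathcal R=(1-\beta^2)(I-\beta^2W^2)^{-1}.
\]
Then $\mathcal R^kW^\sigma v=\E[W^{2Y+\sigma}v]$, where $Y$ is a sum of $k$ independent geometric variables of mean $n/k\ge1$. After division by their mean, these variables have uniformly bounded subexponential norm. Bernstein's inequality therefore gives
\[
\Pr(|Y-n|>\gamma n/2)\le2e^{-\Omega(\gamma^2k)}\le\tfrac12\eta\,e^{-D-2B}.
\]
Outside this event, Theorem~\ref{th:harnack} gives $W^{2Y+\sigma}v\approx_\eta W^tv$. On it, $0\le W^{2Y+\sigma}v\le1$. Since $W^tv\ge e^{-D-2B}$, we obtain
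\begin{equation}\label{eq:erlang}
\mathcal R^kW^\sigma v\approx_{2\eta}W^tv .
\end{equation}

\emph{Applying the resolvent.} Let $u>0$ be scaled so that $\max u=1/2$. The vector $y=\mathcal Ru$ is determined by
\[
y-\beta Wy'=(1-\beta^2)u,\qquad y'-\beta Wy=0 .
\]
Multiplying row $i$ of each equation by $m_i$ gives a network system on two copies of $\chi$, with
\[
a_{ij'}=\beta m_iW(i,j),\qquad
\kappa_i=\kappa_{i'}=m_i(1-\beta e^{-g(i)}),\qquad
b_i=(1-\beta^2)m_iu_i,\qquad b_{i'}=0 .
\]
The conductances are symmetric by reversibility, and each costs one query. The killing rates are explicit because the rows of $P$ sum to one. Moreover, $0\le b\le\kappa$, so the solution is at most one.

Since $1-\beta^2\ge1/T$, all killing rates and nonzero conductances lie in $[e^{-O(B)},1]$. Also $y\ge u/T$ and $y'\ge\beta e^{-B}\min y$. Each application of $\mathcal R$ thus increases the logarithmic range of a vector by $O(B)$. Hence Theorem~\ref{th:solver} applies to all $k$ successive solves, with range parameter $O(D+kB)$.

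We compute $W^\sigma v$ to accuracy $\eta$ by Lemma~\ref{lem:sums}, and perform each solve to accuracy $\eta/k$. Since $\mathcal R$ is nonnegative, these errors add. Together with \eqref{eq:erlang} and the grid error, the total is at most $5\eta$. Rescaling $\eta$ completes the proof.
\end{proof}

\paragraph{A first-entrance decomposition.}
The two remaining proofs use a common representation of $\varphi_t=W^{T-t}v$. Let $F$ be a set of pairs $(t,i)$ containing $\{T\}\times\chi$, and let $U$ be its complement in $\{0,\dots,T\}\times\chi$. Define
\begin{equation}\label{eq:b}
b_t(i)=\sum_{j:\,(t+1,j)\in F}W(i,j)\varphi_{t+1}(j).
\end{equation}
Let $X$ be the chain that is killed at $i$ with probability $1-e^{-g(i)}$ and otherwise moves by $P$. Start it at $(s,x)\in U$. Let $\tau$ be the first time at which it has been killed or $(\tau,X_\tau)\in F$. Iterating $\varphi_t=W\varphi_{t+1}$ gives
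\begin{equation}\label{eq:entrance}
\varphi_s(x)=\E_{s,x}\sum_{t=s}^{\tau-1}b_t(X_t).
\end{equation}
For any $\hat b\ge0$, write $\Sigma=\sum_{t=s}^{\tau-1}\hat b_t(X_t)$ and $z_s(x)=\E_{s,x}\Sigma$. Expanding the square and using the Markov property gives Kac's bound
\begin{equation}\label{eq:kac}
\E_{s,x}\Sigma^2\le2\,z_s(x)\max_Uz .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:powers}(ii)]
We apply Lemma~\ref{lem:peel} to the array $(\varphi_t(i))$. Its entries lie in $[e^{-D-2B},1]$ and are known at $t=T$.

Given $F$, the current estimates and $\theta$, apply Lemma~\ref{lem:sums} with $k=T$ to each row of $W$. All $T$ weight vectors are known at the start of the round, because \eqref{eq:b} involves only values on $F$. Thus $O^*(N\sqrt{NT})$ queries give $\hat b\approx_{\alpha+\xi}b$. By \eqref{eq:entrance}, $z\approx_{\alpha+\xi}\varphi$ on $U$. Hence $z\le2\theta$, and \eqref{eq:kac} gives $\E_{s,x}\Sigma^2\le8\theta^2$.

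Now draw an independent successor, or a killing, for every pair $(t,i)$ with $t<T$. This needs $T$ samples from each row, which cost $\widetilde O(N\sqrt{NT})$ queries in total by (Q2). Following successors from any $(s,x)$ gives an exact copy of $X$, since a path never visits the same time twice. One such table therefore provides a sample of $\Sigma$ from every point of $U$. A median of means over $\widetilde O(\xi^{-2})$ independent tables gives $\|\tilde z-z\|_\infty\le\xi\theta$ with high probability. This is \eqref{eq:peel}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
Let $\eta=c\eps/(B+D)$ for a small constant $c$, and compute $\tphi_t\approx_\eta\varphi_t$ by Theorem~\ref{th:powers}. For each of the $O(B+D)$ powers of two $\theta\in[e^{-D-2B-1},4]$, put
\[
F_\theta=\{(t,j):t=T\text{ or }\tphi_t(j)\ge\theta\}.
\]
Lemma~\ref{lem:sums} gives $\hat b\approx_{2\eta}b$ for the corresponding sums \eqref{eq:b}. This takes $O^*(N^{3/2}\sqrt T)$ queries in general. In the reversible case there are only $O^*(1)$ distinct weight vectors, so it takes time $O^*(N^{3/2})$.

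\emph{The sampler.} Draw $x_0$ from $\mu_0$. Suppose that the trajectory has been built up to $(s,x)$, with $s<T$. Let $\theta$ be the power of two such that $\tphi_s(x)<\theta\le2\tphi_s(x)$, and take $F=F_\theta$. The next segment is generated as follows.
\begin{enumerate}
\item Run $X$ from $(s,x)$ until $\tau$, and accept the run with probability $\min\{1,\eta\Sigma/\theta\}$. Repeat until a run is accepted.
\item Choose $t\in\{s,\dots,\tau-1\}$ with probability $\hat b_t(X_t)/\Sigma$, and retain $X_s,\dots,X_t$.
\item By (Q2), append a state $j$ with $(t+1,j)\in F$, chosen with probability proportional to $W(X_t,j)\tphi_{t+1}(j)$.
\end{enumerate}
A segment either reaches time $T$ or at least doubles the next value of $\theta$. There are therefore $O(B+D)$ segments.

\emph{Sampling error.} Under $\Q^v$, given $X_s=x$, the segment up to the first entrance into $F$ equals $(x_s,\dots,x_t,j)$ with probability
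\[
\frac{b_t(x_t)}{\varphi_s(x)}\prod_{r=s}^{t-1}W(x_r,x_{r+1})
\ \times\ \frac{W(x_t,j)\varphi_{t+1}(j)}{b_t(x_t)} .
\]
If the minimum in step 1 were omitted, our procedure would weight segments proportionally to this expression, up to a factor $e^{\pm4\eta}$. On $U$ we have $z\le e^{3\eta}\theta\le2\theta$. By \eqref{eq:kac}, the minimum removes at most a fraction
\[
\frac{\E(\eta\Sigma/\theta)^2}{\E(\eta\Sigma/\theta)}\le4\eta
\]
of the total weight. Each segment thus has total variation error $O(\eta)$. By the strong Markov property, the errors add up to at most $\eps$.

\emph{Resource accounting.} Since $z_s(x)\ge e^{-3\eta}\theta/2$, a run is accepted with probability $\Omega(\eta)$. With high probability, $k$ trajectories therefore use $O^*(kT)$ reference transitions and $O^*(k)$ executions of step 3. The latter cost $O^*(k\sqrt N)$.

We generate the reference transitions from each row by (Q2), in batches of doubling size. If $n_i$ transitions leave state $i$, the number of queries is
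\[
\widetilde O\Bigl(\sum_i\sqrt{Nn_i}\Bigr)\le\widetilde O\Bigl(N\sqrt{\textstyle\sum_in_i}\Bigr)=O^*(N\sqrt{kT}).
\]
The remaining work is $O^*(1)$ per transition.
\end{proof}

\section{Proofs of Theorems \ref{th:rev} and \ref{th:gen}}\label{pf:main}

\begin{proof}
We find the terminal potential by the Frank--Wolfe method with inexact gradients; see \cite{Jag}. For $w\in\mathbb R^N$, define the concave function
\[
\Phi(w)=\langle\mu_T,w\rangle-\langle\mu_0,\log(W^Te^w)\rangle .
\]
Its gradient is $\mu_T-\nu^w$, where $\nu^w$ is the terminal marginal of $\Q^{e^w}$. Its second derivative in a direction $d$ is minus an average of variances of $d$, and so is at least $-\|d\|_\infty^2$. Put $\Phi^*=\Phi(\log v^*)$, with $0\log0=0$. By \eqref{eq:Qv},
\begin{equation}\label{eq:KL}
\KL(\Q^g\,\|\,\Q^{e^w})=\Phi^*-\Phi(w).
\end{equation}

\emph{Restriction to a box.} Let $D=B+2\log(1/\eps)$ and $\mathcal B=[-D,0]^N$. Normalise $\max v^*=1$, so that $W^Tv^*\ge e^{-B}$. The vector $w^\circ=\log\max\{v^*,e^{-D}\}$ lies in $\mathcal B$, and
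\[
W^Te^{w^\circ}\le W^Tv^*+e^{-D}\le(1+\eps^2)W^Tv^* .
\]
Hence $\Phi(w^\circ)\ge\Phi^*-\eps^2$.

\emph{The iteration.} Put $\alpha=\eps^2/(2D^2)$ and $\xi=\eps^2/(4D)$, and start at $w=0$. Suppose that we can compute $\hat\nu$ with $\|\hat\nu-\nu^w\|_1\le\xi$. Let $s$ be a vertex of $\mathcal B$ maximising $\langle\mu_T-\hat\nu,s\rangle$, and replace $w$ by $w^+=w+\alpha(s-w)\in\mathcal B$. By the choice of $s$ and concavity,
\[
\langle\nabla\Phi(w),s-w\rangle\ge\Phi(w^\circ)-\Phi(w)-\xi D .
\]
Together with the bound on the second derivative, this gives
\[
\Phi(w^\circ)-\Phi(w^+)\le(1-\alpha)\bigl(\Phi(w^\circ)-\Phi(w)\bigr)+\alpha\eps^2/2 .
\]
The initial gap is at most $2D$. After $\lceil\alpha^{-1}\log(4D/\eps^2)\rceil=O^*(1)$ iterations, we therefore have $\Phi^*-\Phi(w)\le2\eps^2$. By \eqref{eq:KL} and Pinsker's inequality, $v=e^w$ satisfies Definition~\ref{def:sol}(a). Theorem~\ref{th:powers} then supplies (b).

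\emph{Gradients in the reversible case.} For every $t$, reversibility gives
\begin{equation}\label{eq:marg}
\Q^v_t(j)=m_j\,\varphi_t(j)\,(W^tf)(j),\qquad f=\frac{\mu_0}{m\,\varphi_0}.
\end{equation}
The map from $\mu_0$ to $\Q^v_t$ is a stochastic matrix. Adding $\xi/(2N)$ to each entry of $\mu_0$ therefore changes \eqref{eq:marg} by $\xi/2$ in $\ell_1$. After this change, the logarithmic range of $f$ is $O^*(1)$. Two applications of Theorem~\ref{th:powers}(i), first to $v$ and then to the resulting approximation of $f$, give all marginals of $\Q^v$ to $\ell_1$ error $\xi$ in time $O^*(N^{3/2})$. The case $t=T$ provides $\hat\nu$.

\emph{Gradients in the general case.} By Proposition~\ref{prop:sample}, we draw $k=\wid\widetilde O(N/\xi^2)$ independent trajectories from a law within total variation distance $\xi/4$ of $\Q^{e^w}$. With high probability, their empirical terminal law is within $\xi$ of $\nu^w$ in $\ell_1$. This takes $O^*(N^{3/2}\sqrt T)$ queries. When $T>N$, we instead read all of $P$ once and solve the problem without further queries.

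Finally, run the algorithm with $\eps/4$ in place of $\eps$. The claim about marginals follows from \eqref{eq:marg}. The claims about trajectories follow from Proposition~\ref{prop:sample} and the triangle inequality, since $k\sqrt N\le N\sqrt{kT}$ for $k\le N$. The failure probability of the subroutines is included in the total variation error.
\end{proof}

\section{Proof of Theorem \ref{th:lower}}\label{pf:lower}

The \emph{side} of a string in $\{0,1\}^{2k}$ with exactly one nonzero entry is $0$ or $1$, according to the half containing that entry.

\begin{lemma}\label{lem:sides}
Let $M$ exceed an absolute constant. Given $M$ such strings, finding $99\%$ of their sides with probability $2/3$ requires $\Omega(M\sqrt k)$ quantum queries and $\Omega(Mk)$ classical queries.
\end{lemma}

\begin{proof}
One side has quantum query complexity $\Omega(\sqrt k)$, by the adversary bound that relates every string of side $0$ to every string of side $1$. The threshold direct product theorem \cite[Theorem~5.5]{LR} states that computing $99\%$ of $M$ copies of a partial Boolean function, with probability at least $e^{-M/100}$, costs $\Omega(M)$ times its quantum query complexity. These constants are derived in \cite[proof of Theorem~2.1]{GN}. The quantum bound follows.

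For the classical bound, take independent uniform strings and a deterministic algorithm making at most $Mk/100$ queries. At most $M/50$ strings receive more than $k/2$ queries. Each of the first $k/2$ queries to a string finds its nonzero entry with conditional probability at most $1/k$. By Markov's inequality, with probability at least $0.9$, there are at least $0.88M$ strings that receive at most $k/2$ queries and return only zeros. Conditionally on the transcript, their sides are independent, and each is guessed wrongly with probability at least $1/3$. For large $M$, the success probability is therefore below $2/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}(i)]
Let $n$ be the largest even integer with $4n+2\le N$. Take disjoint sets $C_0,C_1$ of size $n$, and strings $z^1,\dots,z^n$ of weight one indexed by $C_0\cup C_1$. The first $n/2$ strings are fixed and have side $1$. The others are unknown.

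\emph{The chain.} The states are $C_0\cup C_1$, two states $i,i'$ for each string, and two hubs $h_0,h_1$. Put $\Lambda=100Tn^2$. For $c\in C_\sigma$, assign conductances
\[
a_{ic}=z^i_c,\qquad a_{i'c}=1-z^i_c,\qquad a_{h_\sigma c}=\Lambda .
\]
Each hub has a loop of weight $n\Lambda$, and each spare state has a loop of weight one. The weighted degrees of $i,i',c,h_\sigma$ are $1,\ 2n-1,\ n+\Lambda,\ 2n\Lambda$, whatever the strings are.

Let $P_0$ be the associated random walk, and let $\pi$ be the normalised degree vector. Set
\[
P=(1-\omega)P_0+\omega\one\pi^\top,\qquad\omega=\frac1{200Tn\Lambda}.
\]
This kernel is reversible and satisfies Assumption~\ref{ass} with $B=O(\log NT)$. Each entry depends on at most one input bit. Take $\mu_0=\delta_{h_1}$, and let $\mu_T$ be uniform on the $n$ unprimed string states.

\emph{Transition probabilities.} Started at $h_1$, the walk $P_0$ leaves $\{h_1\}\cup C_1$ within $T$ steps with probability at most $Tn/\Lambda$. Until then it can be coupled with the walk that always returns from $C_1$ to $h_1$. The latter walk is at $h_1$ at time $s$ with probability $p_s$, where $p_0=1$ and $p_{s+1}=1-p_s/2$. Thus $p_s\in[1/2,1]$, and for $c\in C_\sigma$,
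\[
\Bigl|P_0^{T-1}(h_1,c)-\frac{\sigma\,p_{T-2}}{2n}\Bigr|\le\frac{Tn}\Lambda .
\]
State $i$ has a single neighbour $c(i)$, so $P_0^T(h_1,i)=P_0^{T-1}(h_1,c(i))/(n+\Lambda)$. Passing from $P_0$ to $P$ changes this probability by at most $\omega T$. With $A=p_{T-2}/(2n(n+\Lambda))$, we obtain
\[
\bigl|P^T(h_1,i)/A-\operatorname{side}(z^i)\bigr|\le0.1 .
\]

\emph{Decoding.} Let $v$ satisfy Definition~\ref{def:sol}(a), and put $Z=(P^Tv)(h_1)$. Comparing terminal marginals gives
\[
\sum_{i=1}^n\bigl|v_iP^T(h_1,i)/Z-1/n\bigr|\le2\eps .
\]
Hence $nv_iP^T(h_1,i)/Z\in[3/4,5/4]$ for all but $8\eps n$ indices. In units of $Z/(nA)$, these indices have $v_i\in[0.68,1.39]$ if the side is $1$, and $v_i\ge7.5$ if it is $0$.

Let $\bar v$ be the median of $v_i$ over the fixed strings, and guess side $1$ exactly when $v_i\le3\bar v$. Since $8\eps n\le n/200$, this is correct for $99\%$ of the unknown strings. Lemma~\ref{lem:sides}, with $M=n/2$ and $k=n$, proves (i).
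\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}(ii)]
Put
\[
L=\min\bigl\{\lfloor(T-1)/2\rfloor,\lfloor N/8\rfloor\bigr\},\qquad k=\lfloor N/(8L)\rfloor .
\]

\emph{The chain.} Take an initial state $a$, cycle states $d_0,\dots,d_{2L-1}$, and disjoint sets $S_0,\dots,S_{2L-1}$ of size $k$. Call the remaining $n\ge N/2-1$ states \emph{rows}. For each row $i$ and each $0\le\ell<L$, take an unknown string $z^{i,\ell}$ of weight one, indexed by $S_{2\ell}\cup S_{2\ell+1}$.

Under the kernel $P_0$, state $a$ moves uniformly to the cycle, and $d_u$ moves to $d_{u-1}$, with indices modulo $2L$. Every state of $S_u$ moves to $d_u$. A row $i$ moves uniformly to one of the $L$ states marked by its strings. For $2\le s\le2L+1$, the law $P_0^s(i,\cdot)$ is thus uniform on $L$ cycle states. These include $d_0$ exactly when row $i$ has a marked state in $S_{s-2}$.

Let $\lambda$ be the uniform law on $\chi$, and set
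\[
P=(1-\omega)P_0+\omega\one\lambda^\top,\qquad
\omega=\frac1{100LT},\qquad\mu_0=\delta_a,\qquad\mu_T=\delta_{d_0}.
\]
Again $B=O(\log NT)$, and each entry of $P$ depends on at most one input bit.

\emph{Transition probabilities.} Conditioning on the last refresh gives
\[
P^s(i,\cdot)=(1-\omega)^sP_0^s(i,\cdot)+\sum_{r<s}\omega(1-\omega)^r\lambda^\top P_0^r .
\]
The sum does not depend on $i$ and increases with $s$. Since $P_0^T(a,\cdot)$ is uniform on the cycle, for every row $i$ and $2\le s\le2L+1$ we obtain
\begin{equation}\label{eq:dom}
P^s(i,\cdot)\le4P^T(a,\cdot),\qquad P^T(a,d_0)\le1/L .
\end{equation}

\emph{Decoding.} Take an $\eps$-solution, normalise it so that $v(d_0)=L$, and put $Z=(P^Tv)(a)$. Definition~\ref{def:sol}(a) gives
\[
\sum_{j\ne d_0}P^T(a,j)v(j)\le\eps Z .
\]
By \eqref{eq:dom}, it follows that $Z\le2$ and
\[
0\le(P^sv)(i)-LP^s(i,d_0)\le8\eps .
\]
Consequently, $(P^sv)(i)\ge0.99$ if row $i$ has a marked state in $S_{s-2}$, and $(P^sv)(i)\le0.01+8\eps$ otherwise. By Definition~\ref{def:sol}(b), comparing $\tphi_{T-s}(i)$ with $1/2$ reveals all $nL$ sides. Lemma~\ref{lem:sides} now gives the lower bound
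\[
\Omega(nL\sqrt k)=\Omega\bigl(N^{3/2}\sqrt{\min\{T,N\}}\bigr).\qedhere
\]
\end{proof}

\end{document}
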